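# Mean-Field Limits of Stochastic Mirror Descent Beyond Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mirror descent (SMD) uses a convex potential to steer the weights of a model during training. For average ensemble models, Kargin, Salehi and Hassibi obtained a deterministic large-width limit, without a rate, when the potential is twice continuously differentiable and strongly convex. This excludes $\|\theta\|_q^q$ for every $q\ne2$. We prove the limit, with rates, when the inverse mirror map has an Osgood modulus of continuity, or when its local Lipschitz constant is suitably integrable along the limiting flow. For tame separable potentials, we show that the Osgood condition is necessary and sufficient for the limit to hold for all models and all compactly supported initializations. For $\|\theta\|_q^q$ with any $q>2$, there is a smooth model with Gaussian initialization whose prediction stays random at infinite width. Finally, an arbitrarily small truncated $\ell_p$ penalty, $1<p<2$, restores the deterministic limit for all models and initializations. The time-averaged error at width $n$ then has the sharp order $n^{-1/\max(2,\,p+q-2)}$.

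## 1 Introduction

An average ensemble predicts by averaging many copies of one simple unit, as a network with one hidden layer does. Its output depends on the weights only through their empirical distribution. Mean-field theory replaces the random evolution of this distribution by a deterministic partial differential equation (PDE).

Kargin, Salehi and Hassibi [1, Theorem 1] obtained such a limit for SMD with a strongly convex $C^2$ potential. Many potentials of interest lie outside this class. The potential $\|\theta\|_{1.5}^2$ in their own experiment is not $C^2$. The potentials $\|\theta\|_3^3$ and $\|\theta\|_{10}^{10}$, used to train networks in [2], have Hessians that degenerate on the coordinate hyperplanes. Since the PDE contains the inverse Hessian, it is then unclear whether a deterministic limit exists at all. This paper studies when it does.

### 1.1 Contributions and Prior Work

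We prove three results.

- Theorem 1 extends the limit of [1] to nonsmooth and degenerate potentials and gives error bounds. It needs no moments of the initialization and no relation between width and step size.
- Theorem 2 shows that the law of large numbers can fail once the Osgood condition is violated at a single point. Corollary 2 turns this into an exact criterion for tame separable potentials.
- Theorem 3 recovers the limit beyond this threshold through an arbitrarily small penalty, and finds the sharp rate for power potentials.

For stochastic gradient descent, mean-field limits are proved in [3, 4], quantitative bounds in [3, 5, 6], and fluctuation results in [7]. Longer time horizons are treated in [8, 9], and a mirror version of mean-field Langevin dynamics, which injects noise, in [10]. For strongly convex potentials, our bound is a direct adaptation of the coupling method of Sznitman [11], as used by Mei, Misiakiewicz and Montanari [5]. The main novelty concerns potentials for which the drift is not Lipschitz. We know of no earlier mean-field theorem or counterexample for SMD in that regime.

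Several ideas come from the theory of differential equations. Osgood conditions give uniqueness for nonlocal continuity equations [12] and are sharp for linear ones with divergence-free fields [13]. Integrating local Lipschitz constants along trajectories is in the spirit of [14], and uniqueness by transversality in that of [15]. Random selection among solutions by vanishing noise goes back to Bafico and Baldi [16]; see also [17]. In our counterexample, training must itself bring a positive fraction of a diffuse population to the singular point and then release it all at once. The proof of Theorem 3 uses the classical $L^1$ contraction argument for monotone drifts, with the absolute value smoothed as in [18].

## 2 Preliminaries

### 2.1 Notations

The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\langle\rho,f\rangle=\int f\,d\rho$. Put $D(\theta,\theta')=1\wedge|\theta-\theta'|$, and let $\mathcal L$ be the class of functions that are $1$-Lipschitz for $D$. The distance
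$$W(\rho,\rho')=\sup_{f\in\mathcal L}|\langle\rho-\rho',f\rangle|=\inf_{\theta\sim\rho,\ \theta'\sim\rho'}\mathbb E\,D(\theta,\theta')$$
metrizes weak convergence. Positive constants $c,C$ may change between lines and never depend on the width or the step size.

### 2.2 Problem Setup

The samples $z^k=(x^k,y^k)$, $k\geq1$, are i.i.d. with law $\mu$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. A *model* consists of $\mu$, a unit $\sigma(x,\theta)$ with $\theta\in\mathbb R^d$, and a loss $\ell$. Define
$$h(x;\rho)=\langle\rho,\sigma(x,\cdot)\rangle,\qquad F(\theta,\rho,z)=-\partial_2\ell\big(y,h(x;\rho)\big)\nabla_\theta\sigma(x,\theta),\qquad v(\theta,\rho)=\mathbb E_zF(\theta,\rho,z).$$

#### 2.2.1 Stochastic Mirror Descent Updates

A *potential* is a proper lower semicontinuous convex function $\psi$ whose conjugate $\psi^*$ is finite and differentiable on $\mathbb R^d$. The map $Q=\nabla\psi^*$ is then continuous. With width $n$ and step size $\varepsilon\in(0,1]$, SMD is the recursion
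$$\omega_i^{k+1}=\omega_i^k+\varepsilon F(\theta_i^k,\hat\rho^k,z^{k+1}),\qquad \theta_i^k=Q(\omega_i^k),\qquad \hat\rho^k=\frac1n\sum_{i=1}^n\delta_{\theta_i^k}.\tag{1}$$
The points $\omega_i^0$ are i.i.d. with an arbitrary law $\pi_0$ and are independent of the data. The law of $\theta_i^0$ is $\rho_0=Q_\#\pi_0$.

For differentiable $\psi$ we have $Q=(\nabla\psi)^{-1}$, and (1) with $\varepsilon=\tau/n$ is the algorithm of [1]. All limits below are taken along any sequence with $n\to\infty$ and $\varepsilon\to0$.

## 3 Main Result

Every model in this paper satisfies the following assumption.

**Assumption 1.** The unit $\sigma$ is bounded, and there are $A,B,L\ge1$ such that, for all $\theta,\theta',\rho,\rho'$,

1. $\mathbb E_z|F(\theta,\rho,z)|^2\le B^2$;
2. $\|\sigma(\cdot,\theta)-\sigma(\cdot,\theta')\|_\mu\le A\,D(\theta,\theta')$;
3. $|v(\theta,\rho)-v(\theta',\rho')|\le L\big(D(\theta,\theta')+\|h(\cdot;\rho)-h(\cdot;\rho')\|_\mu\big)$.

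Minkowski's inequality then gives $\|h(\cdot;\rho)-h(\cdot;\rho')\|_\mu\le A\,W(\rho,\rho')$.

By Cauchy–Schwarz, Assumption 1 holds if $\sigma$ is bounded, $\mu$ has fourth moments, and, for $j=1,2$ and $|h|\le\sup|\sigma|$,
$$|\nabla_\theta^j\sigma(x,\theta)|\le C(1+|x|^j),\qquad |\partial_2^j\ell(y,h)|\le C(1+|y|).$$
This is how we read the model hypotheses of [1]. They leave the dependence on $(x,y)$ unspecified, although some integrability is needed to define $v$.

### 3.1 Continuous Time Viewpoint

Fix $T>0$ and put $K=\lfloor T/\varepsilon\rfloor$. Let $\omega_i(t)$, $\theta_i(t)$ and $\bar\rho_n(t)$ denote the quantities in (1) at step $\lfloor t/\varepsilon\rfloor$. We separate drift from noise by setting
$$\tilde\omega_i(t)=\omega_i^0+\int_0^tv(\theta_i(s),\bar\rho_n(s))\,ds,\qquad N_i=\sup_{t\le T}|\omega_i(t)-\tilde\omega_i(t)|.\tag{2}$$
Each $\tilde\omega_i$ is $B$-Lipschitz.

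Let $\mathcal F_0$ be any $\sigma$-field that contains the initialization and is independent of the data. The sequence $\omega_i^k-\tilde\omega_i(k\varepsilon)$ is a martingale whose increments have conditional second moment at most $\varepsilon^2B^2$. Doob's inequality gives
$$\mathbb E[N_i\mid\mathcal F_0]\le 2B\sqrt{\varepsilon T}+B\varepsilon.\tag{3}$$

### 3.2 A Partial Differential Equation

In the mirror variable, the limiting equation makes sense for every potential:
$$\partial_t\pi_t=-\nabla_\omega\cdot\big(\pi_t\,v(Q(\omega),\rho_t)\big),\qquad\rho_t=Q_\#\pi_t.\tag{4}$$
Let $\mathfrak S$ be the set of curves $(\rho_t)_{t\le T}$ obtained from weakly continuous, probability-valued distributional solutions that start at $\pi_0$.

If $\psi$ is $C^2$ and strongly convex, then $\nabla\psi$ is a $C^1$ diffeomorphism. Changing variables in $C_c^1$ test functions shows that (4) is equivalent to the equation of [1],
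$$\partial_t\rho_t=-\nabla_\theta\cdot\big(\rho_t(\nabla^2\psi)^{-1}v(\theta,\rho_t)\big).$$

We use the superposition principle [19, Theorem 8.2.1]: a weakly continuous, probability-valued solution of a continuity equation with a bounded Borel field is the family of time marginals of a random integral curve. Hence $(\rho_t)\in\mathfrak S$ exactly when there is a random path $\bar\omega$ with $\bar\omega(0)\sim\pi_0$ and
$$\bar\omega(t)=\bar\omega(0)+\int_0^tv(\bar\theta(s),\rho_s)\,ds,\qquad\bar\theta(t)=Q(\bar\omega(t))\sim\rho_t.\tag{5}$$
We call such a path a *solution*.

To couple a solution with SMD, take i.i.d. copies $\bar\omega_1,\dots,\bar\omega_n$, independent of the data, and start (1) at $\omega_i^0=\bar\omega_i(0)$. Write
$$D_i(t)=D(\theta_i(t),\bar\theta_i(t)),\qquad \bar D(t)=\frac1n\sum_iD_i(t).$$
For $f\in\mathcal L$, the error $|\langle\bar\rho_n(t)-\rho_t,f\rangle|$ is at most $\bar D(t)$ plus an i.i.d. sampling error with mean at most $n^{-1/2}$.

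### 3.3 Converging Distribution

An *Osgood modulus* is a continuous, concave, nondecreasing function $m$ on $[0,\infty)$ that vanishes exactly at $0$ and satisfies $\int_0^1dr/m(r)=\infty$. Define
$$\Lambda(\omega)=\sup_{\omega'\ne\omega}\frac{D(Q(\omega),Q(\omega'))}{|\omega-\omega'|}\in[0,\infty],\qquad\gamma=2B\sqrt{\varepsilon T}+B\varepsilon+\frac{LAT}{\sqrt n}.$$

**Theorem 1.** Let Assumption 1 hold.

**(a)** For every potential and every $\pi_0$, the set $\mathfrak S$ is nonempty, and
$$\inf_{(\rho_t)\in\mathfrak S}\ \sup_{t\le T}W(\bar\rho_n(t),\rho_t)\to0\quad\text{in probability}.$$

**(b)** Suppose that an Osgood modulus $m$ satisfies $D(Q(\omega),Q(\omega'))\le m(|\omega-\omega'|)$ for all $\omega'$ and all $\omega$ within distance $BT$ of $\operatorname{supp}\pi_0$. Then $\mathfrak S$ is a singleton. Define $\Gamma$ by $\int_\gamma^\Gamma dr/m(r)=L(1+A)T$. Then $\Gamma\to0$ as $\gamma\to0$, and
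$$\mathbb E\sup_{t\le T}D_1(t)\le m(\Gamma),\qquad\sup_{t\le T,\ f\in\mathcal L}\mathbb E|\langle\bar\rho_n(t)-\rho_t,f\rangle|\le m(\Gamma)+n^{-1/2}.$$

**(c)** Suppose instead that some solution satisfies
$$\mathbb E\big[Ie^{LI}\big]<\infty,\qquad I=\int_0^T\Lambda(\bar\omega(t))\,dt.$$
Then $\mathfrak S$ is a singleton, and for each $f\in\mathcal L$,
$$\int_0^T\Big(\bar D(t)+|\langle\bar\rho_n(t)-\rho_t,f\rangle|\Big)dt=O_{\mathbb P}\big(n^{-1/2}+\varepsilon^{1/2}\big).$$

The proof is in Section 6. Whenever $\mathfrak S$ is a singleton, part (a) gives convergence uniformly on $[0,T]$, and hence in the Skorokhod topology.

**Remark 1.** If $\psi$ is $\lambda$-strongly convex, smooth or not, then (b) applies with $m(r)=r/\lambda$, and
$$m(\Gamma)=\lambda^{-1}\gamma\, e^{L(1+A)T/\lambda}.$$
For $\varepsilon=\tau/n$, this gives the theorem of [1] with rate $n^{-1/2}$. Sampling at time zero shows that this rate is optimal. The potentials $\|\theta\|_q^2$, $1<q\le2$, are included.

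#### 3.3.1 Example: Power Potentials

Part (c) covers potentials whose inverse Hessian is unbounded. It even allows the weights to cross the set where the Hessian degenerates.

**Corollary 1.** Partition the coordinates into blocks $J$, and let $\psi(\theta)=\frac1q\sum_J|\theta_J|^q$. Theorem 1(c) applies in each of the following cases.

1. $1<q\le2$ and $\rho_0$ is Gaussian.
2. $q>2$, and for some solution and some $c_0>0$ we have $|\theta_J|+|v_J(\theta,\rho_t)|\ge c_0$ for all $J$, $t\le T$ and $\theta\in\operatorname{supp}\rho_t$.

With a single block, the second condition holds for any initialization as long as $v(0,\rho_t)\ne0$ on $[0,T]$.

*Proof.* Put $\alpha=1/(q-1)$, so that $Q_J(\omega)=|\omega_J|^{\alpha-1}\omega_J$. In case 1, $\Lambda(\omega)\le C(1+|\omega|)^{\alpha-1}$. Thus $I\le C(1+|\bar\theta(0)|^{2-q})$, which has all exponential moments.

In case 2, $\Lambda(\omega)\le C\sum_J|\omega_J|^{\alpha-1}$. To see this, use the derivative of $Q_J$ when $|\omega_J-\omega_J'|\le|\omega_J|/2$, and its $\alpha$-Hölder continuity otherwise.

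The paths $\bar\theta$ and $\dot{\bar\omega}$ have deterministic moduli of continuity. Divide $[0,T]$ into a fixed number of intervals on which each varies by at most $c_0/4$. Almost surely, on each interval and for each $J$, either $|\bar\theta_J|\ge c_0/4$ throughout, or some unit vector $u$ satisfies $u\cdot\dot{\bar\omega}_J\ge c_0/4$ throughout. In the first case $|\bar\omega_J|^{\alpha-1}$ is bounded. In the second, its integral over the interval is at most
$$\int|u\cdot\bar\omega_J|^{\alpha-1}dt\le T+\frac4{c_0}\int_{-1}^1|r|^{\alpha-1}dr.$$
So $I$ is bounded by a deterministic constant. The last assertion follows from continuity of $t\mapsto v(0,\rho_t)$ and Lipschitz continuity of $v$ in $\theta$. ∎

## 4 Necessity of the Osgood Condition

In this section and the next, $\psi(\theta)=\sum_j\varphi(\theta_j)$, where $\varphi'$ is an increasing homeomorphism of $\mathbb R$. We write $Q=(\varphi')^{-1}$ for the scalar map as well. Call $\theta_*$ *singular* if, for at least one choice of sign,
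$$\int_0^1\frac{dr}{|Q(\varphi'(\theta_*)\pm r)-\theta_*|}<\infty.\tag{6}$$
For $\varphi(\theta)=|\theta|^q/q$, the origin is singular exactly when $q>2$.

**Theorem 2.** Let $\theta_*$ be singular. Suppose that the first marginal of $\rho_0$ charges every open subinterval of $[\theta_*-3,\theta_*+3]$. Then there is a model with five equally likely samples, a smooth convex loss, and smooth units with all derivatives bounded, that has the following property. For some time $T$, some training input $x$ and some numbers $h_-<h_+$,
$$\liminf\mathbb P\big(h(x;\bar\rho_n(T))\ge h_+\big)>0,\qquad\liminf\mathbb P\big(h(x;\bar\rho_n(T))\le h_-\big)>0.$$
Consequently, no subsequence of $\bar\rho_n$ has a deterministic limit, and $\mathfrak S$ has more than one element.

For $\|\theta\|_q^q/q$ with $q>2$ and Gaussian initialization, this example meets every hypothesis of [1] except strong convexity.

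*Proof.* One group of particles will act as a clock. As it advances, the singular point is first attracting, then neutral, and finally repelling. In the neutral phase, the gradient noise moves all the collected particles to the same side.

The model will depend only on the first coordinate, so take $d=1$. After translations and a possible reflection, $\theta_*=\varphi'(0)=0$ and
$$\Omega(u):=\int_0^u\frac{dr}{Q(r)}<\infty\qquad(u\geq0).$$
The function $\Omega$ is increasing and concave.

**Step 1: the model.** Let $\ell(y,h)=\ell_0(h-y)$, where $\ell_0$ is smooth, even and convex, with $\ell_0'=0$ on $[-1,1]$ and $\ell_0'=1$ on $[2,\infty)$. Choose smooth functions with compactly supported derivatives as follows.

- $V(0)=0$, $\theta V'(\theta)\ge0$ and $|V'|\le\frac12$. Also $V'(\theta)=\theta$ on $[-\frac14,\frac14]$ and $V'=0$ outside $(-\frac12,\frac12)$. Thus $0\le V\le\frac14$.
- $g'=1$ on $[-1,1]$.
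- $\chi$ is nondecreasing, vanishes on $(-\infty,3]$, and equals $8/\rho_0([\frac52,3])$ on $[4,\infty)$.
- $w'\ge\chi'$ everywhere, $w'=0$ on $(-\infty,1]$, and $w'\ge\chi'+5$ on $[2,5]$.
- $\zeta$ takes values in $[0,1]$ and is specified in Step 6.

The five samples are:

| $x$ | $\sigma(x,\cdot)$ | label | $F$ |
|---|---|---|---|
| 1 | $\chi-V$ | $y_1=\langle\rho_0,\chi\rangle+4$ | $a(\rho)(V'-\chi')$ |
| 2 | $w$ | $\lVert w\rVert_\infty+2$ | $w'$ |
| 3 | $g$ | $\lVert g\rVert_\infty+2$ | $g'$ |
| 4 | $g$ | $-\lVert g\rVert_\infty-2$ | $-g'$ |
| 5 | $\zeta$ | $0$ | $0$ |

Here $a(\rho)=\ell_0'(\langle\rho,\chi-V\rangle-y_1)\in[-1,1]$. Assumption 1 holds, and $\zeta$ does not affect the dynamics. For every $\rho$,
$$v=0\text{ on }(-\infty,-\tfrac12],\qquad v\ge0\text{ on }[\tfrac12,\infty),\qquad v\ge1\text{ on }[2,5].\tag{7}$$
Set $T=1+\varphi'(4)-\varphi'(\frac52)$ and $a_k=a(\hat\rho^k)$. From now on $\varepsilon$ is sufficiently small.

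**Step 2: the clock.** Call particle $i$ *regular* if $N_i\le\varepsilon^{1/4}$. By (3), the fraction of irregular particles tends to zero in probability. By (7), for a regular particle the path $\tilde\omega_i$

- is constant while $Q(\tilde\omega_i)\le-\frac35$;
- is nondecreasing while $Q(\tilde\omega_i)\ge\frac35$;
- has speed at least $1$ while $Q(\tilde\omega_i)\in[\frac52,4]$.

Therefore
$$\mathcal C(t)=\frac1n\sum_{i\text{ regular}}\chi(Q(\tilde\omega_i(t)))-y_1$$
is nondecreasing, and $\mathcal C(0)=-4+o_{\mathbb P}(1)$. Regular particles with $\theta_i^0\in[\frac52,3]$ satisfy $Q(\tilde\omega_i(T-1))\geq4$, so $\mathcal C(T-1)\ge4-o_{\mathbb P}(1)$.

The function $\chi\circ Q$ is bounded and uniformly continuous. Hence $c_k=\langle\hat\rho^k,\chi\rangle-y_1$ satisfies $\max_{k\le K}|c_k-\mathcal C(k\varepsilon)|\to0$ in probability. Also, there is a deterministic $t_0\in(0,1)$ such that $\mathcal C$ varies by at most $\frac14$ on intervals of length $t_0$. Define
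$$k_*=\lfloor t_0/\varepsilon\rfloor,\qquad k_0=K\wedge\min\{k:c_k\ge0\},\qquad k_1=k_0+k_*.$$
The argument of $\ell_0'$ in $a_k$ lies in $[c_k-\frac14,c_k]$. So, with probability tending to one, $k_*<k_0\le(T-1)/\varepsilon$ and, for $k\le K$,
$$\begin{aligned}
&a_k=-1\ \ (k<k_*),\qquad a_k\le0\ \ (k<k_0),\qquad a_k=0\ \ (k_0\le k<k_1),\\
&a_k\ge0\ \ (k\ge k_1),\qquad a_k=1\ \ (k\varepsilon\ge T-1).
\end{aligned}\tag{8}$$
In particular, $k\varepsilon\ge T-1$ implies $k\ge k_1$.

**Step 3: two noise events.** Let $\iota_k=\mathbf 1\{x^k=1\}$, $\xi_k=\mathbf 1\{x^k=3\}-\mathbf 1\{x^k=4\}$ and $X_k=\varepsilon\sum_{j\le k}\xi_j$. Put $b=\sqrt{\varepsilon T}\geq\varepsilon$. Let $E_\pm$ be the event that
$$\max_{k\le k_0}|X_k|\le b,\qquad\pm(X_{k_1}-X_{k_0})\ge6b,\qquad\max_{0\le j\le K}|X_{k_1+j}-X_{k_1}|\le b.$$
These three conditions are independent, because $k_0$ is a stopping time. By Kolmogorov's inequality, the first and third each have probability at least $3/5$. By the central limit theorem, the probability of the second tends to $\mathbb P(\mathcal N(0,2t_0/5)\ge6\sqrt T)>0$.

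Intersect $E_\pm$ with (8) and with the following events, whose probabilities tend to one:
$$\max_{k\le K}|X_k|\le\varepsilon^{1/4},\qquad\varepsilon\sum_{k<k_*}\iota_{k+1}\ge\frac{t_0}6,\qquad\varepsilon\sum_{(T-1)/\varepsilon\le k<K}\iota_{k+1}\ge\frac16.\tag{9}$$
We still have $\liminf\mathbb P(E_\pm)>0$. We work on these events from now on.

Consider a particle with $|\theta^0|\le\frac34$, and drop its index. While $|\theta^k|\le1$,
$$\omega^{k+1}=\omega^k+\varepsilon\iota_{k+1}a_kV'(\theta^k)+\varepsilon\xi_{k+1}.\tag{10}$$
The variable $u_k=\omega^k-X_k$ moves only when $|\theta^k|<\frac12$, and then by at most $\varepsilon$. Together with (9), this gives $|\theta^k|\le1$ for all $k\le K$ by induction. So (10) holds throughout.

**Step 4: collapse.** Fix $r_0\in(0,\varphi'(\frac18)]$ with $\Omega(r_0)<t_0/6$. For $k<k_0$, the variable $u_k$ cannot increase when $u_k>b$ and cannot decrease when $u_k<-b$. Thus each of the half-lines $[-2b,\infty)$ and $(-\infty,2b]$ is invariant up to time $k_0$.

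Suppose $\omega^0\le r_0$. We claim that $u_k\le b$ for some $k\le k_*$. Otherwise $s_k=u_k-b$ lies in $(0,r_0]$ for all $k\le k_*$, and $s_k\le\omega^k\le r_0+b\le\varphi'(\frac14)$. Then (10) gives $s_{k+1}\le s_k-\varepsilon\iota_{k+1}Q(s_k)$ for $k<k_*$. By concavity,
$$\Omega(s_{k+1})\le\Omega(s_k)-\varepsilon\iota_{k+1}.$$
Summing and using (9) contradicts $\Omega(r_0)<t_0/6$. We conclude that
$$\omega^0\ge0\ \Rightarrow\ \omega^{k_0}\ge-3b,\qquad\omega^0\le r_0\ \Rightarrow\ \omega^{k_0}\le3b.$$

**Step 5: escape.** Between $k_0$ and $k_1$, the particle is translated by $X_{k_1}-X_{k_0}$. For $k\ge k_1$, redefine $u_k=\omega^k-(X_k-X_{k_1})$, so that $|u_k-\omega^k|\le b$.

On $E_-$, if $\omega^0\le r_0$, then $u_{k_1}\le-3b$. By induction $u_k$ is nonincreasing afterwards, and so $\theta^K<0$.

On $E_+$, if $\omega^0\ge0$, then $u_{k_1}\ge3b$ and $u_k$ is nondecreasing afterwards. Now put $s_k=u_k-2b>0$. If $s_K<r_0$, then for $k_1\le k<K$,
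$$s_{k+1}\le s_k+b\le\omega^k\le r_0+3b\le\varphi'(\tfrac14).$$
It follows that
$$\Omega(s_{k+1})-\Omega(s_k)\ge\frac{s_{k+1}-s_k}{Q(s_{k+1})}=\varepsilon\iota_{k+1}a_k\frac{Q(\omega^k)}{Q(s_{k+1})}\ge\varepsilon\iota_{k+1}a_k.$$
Summing gives $\Omega(r_0)\ge\frac16$, a contradiction. Hence $\omega^K\ge s_K\ge r_0$.

**Step 6: the prediction.** Choose $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[Q(r_0),\infty)$. By Step 2, regular particles that start above $\frac34$ end above $\frac12$, and those that start below $-\frac34$ end below $-\frac12$. Therefore
$$h(5;\hat\rho^K)\ge\rho_0([0,\infty))-o_{\mathbb P}(1)\ \text{ on }E_+,\qquad h(5;\hat\rho^K)\le\rho_0((Q(r_0),\infty))+o_{\mathbb P}(1)\ \text{ on }E_-.$$
The two constants differ by $\rho_0([0,Q(r_0)])>0$. This proves the two lower bounds on probabilities. By Theorem 1(a), $\mathfrak S$ cannot be a singleton. ∎

Call $\varphi'$ *tame* if it is definable in an o-minimal expansion of the real field. This includes functions given on finitely many intervals by formulas in arithmetic operations, powers, exponentials and logarithms. We use three standard facts [20]:

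- The inverse of a definable bijection is definable.
- Outside a finite set, a definable function of one variable is $C^2$, and it is convex or concave on each remaining interval.
- Of two functions definable in the same structure, one dominates the other on some interval $(0,r_*]$.

**Corollary 2.** For tame $\varphi'$, the following are equivalent.

1. For every model, every $T$ and every compactly supported $\rho_0$, the process $\bar\rho_n$ converges in probability to a deterministic curve.
2. For all such choices, $\mathfrak S$ is a singleton.
3. There is no singular point.

*Proof.* Theorem 1(a) gives 2 ⇒ 1. Theorem 2, with $\rho_0$ uniform on a large cube, gives 1 ⇒ 3.

Assume 3. Take a compact interval containing all coordinates of all points within distance $BT+1$ of $\operatorname{supp}\pi_0$. Divide it into finitely many pieces $[u,u']$ on which $Q$ is concave or convex. Within a piece, an increment of $Q$ over length $r$ is at most $Q(u+r)-Q(u)$ in the concave case, and at most $Q(u')-Q(u'-r)$ in the convex case.

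These finitely many functions of $r$ are definable and concave near zero. One of them, $m_*$, dominates the others on some $(0,r_*]$. Take $r_*\le1$ smaller than the length of every piece. By 3, $\int_0^{r_*}dr/m_*(r)=\infty$. An interval of length at most $r_*$ meets at most two pieces, so Theorem 1(b) applies with $m(r)=Cm_*(r\wedge r_*)$ for large $C$. This gives 2. ∎

For example, let $\varphi'(\theta)=\theta/\log^a(e+1/|\theta|)$ with $a>0$. All these potentials are $C^2$ with $\varphi''(0)=0$. The equivalent statements hold exactly when $a\le1$.

## 5 Restoring the Limit by a Small Penalty

Give each unit the penalty $\sum_jP(\theta_j)$, where $P'$ is bounded and continuous. This replaces $F$ by $F-P'(\theta)$ in (1), and $v$ by $v-P'(\theta)$ in (2), (4) and (5), with $P'$ applied coordinatewise. Theorem 1(a) still holds, because its proof uses only the second moment bound and the joint continuity of the drift. The symbols $F,v,A,L$ continue to refer to the unpenalized model.

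**Theorem 3.** Let $\kappa>0$ be arbitrary.

**(a)** Let $\varphi(\theta)=|\theta|^q/q$, let $1<p<2<q$, and set
$$P'(\theta)=\kappa\operatorname{sign}(\theta)(1\wedge|\theta|)^{p-1},\qquad\nu=\max(2,p+q-2).$$
For every model, every initialization and every $T$, the set $\mathfrak S$ is a singleton, and for all $f\in\mathcal L$,
$$\int_0^T\mathbb E\Big[\bar D(t)+|\langle\bar\rho_n(t)-\rho_t,f\rangle|\Big]dt\le C\big(n^{-1/2}+\varepsilon^{1/\nu}\big).$$
For $\varepsilon=\tau/n$, the order $n^{-1/\nu}$ cannot be improved, even for the test-function term alone.

**(b)** For any $\varphi$ with uniformly continuous $Q$ and any model, there is a penalty with $\sup|P'|\le\kappa$ such that $\mathfrak S$ is a singleton for every initialization and every $T$.

Both parts rest on one estimate. Put $M=2\sqrt d\,L(1+A)$.

**Lemma 1.** Suppose that, for some $C_0>0$, the scalar function $G(\omega)=P'(Q(\omega))+C_0\omega$ satisfies
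$$G(\omega)-G(\omega')\ge M\,D(Q(\omega),Q(\omega'))\qquad(\omega>\omega').\tag{11}$$
Then $\mathfrak S$ is a singleton. Moreover, for $0<\eta\le1$ and with $C$ independent of $\eta$,
$$\int_0^T\mathbb E\bar D(t)\,dt\le C\Big(n^{-1/2}+\frac\varepsilon\eta+\beta(\eta)\Big),$$
where
$$\beta(\eta)=\sup_{0\le\omega-\omega'\le\eta}\Big[M\,D(Q(\omega),Q(\omega'))-\frac{(\omega-\omega')(G(\omega)-G(\omega'))}\eta\Big]\geq0.$$

*Proof.* Write $D_\Sigma(\theta,\theta')=\sum_jD(\theta_j,\theta_j')\ge D(\theta,\theta')$. The penalized drift equals $v-G(\omega)+C_0\omega$ and is bounded.

**Step 1: stability of solutions.** Couple two solutions, possibly with different initial laws. Let $\Delta$, $\Delta v$ and $\Delta G$ be the differences of their values of $\omega$, $v$ and $G$, and assume $\mathbb E|\Delta(0)|_1<\infty$. Assumption 1 and (11) give
$$\mathbb E|\Delta v|_1\le\tfrac M2\,\mathbb ED_\Sigma\le\tfrac12\,\mathbb E|\Delta G|_1.$$
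Each $\Delta G_j$ has the sign of $\Delta_j$. So, for almost every $t$,
$$\frac d{dt}\mathbb E|\Delta|_1\le-\tfrac12\mathbb E|\Delta G|_1+C_0\mathbb E|\Delta|_1.$$
On a bounded time interval, Gronwall's inequality yields
$$\sup_t\mathbb E|\Delta(t)|_1+\int\mathbb E|\Delta G|_1\,dt\le C\,\mathbb E|\Delta(0)|_1.\tag{12}$$
Coupling two solutions through a common initial point proves uniqueness.

**Step 2: choice of a time grid.** Take the solution on $[0,T+2]$, and put
$$\Psi(t,t')=\mathbb E\big[|\dot{\bar\omega}(t)-\dot{\bar\omega}(t')|_1+D(\bar\theta(t),\bar\theta(t'))\big].$$
Applying (12) to $\bar\omega(\cdot)$ and $\bar\omega(\cdot+s)$ gives $\int_0^{T+1}\Psi(t,t+s)\,dt\le Cs$ for $0\le s\le1$. Hence there is a deterministic $u\in[0,\varepsilon]$ such that the grid $t_k=u+k\varepsilon$ satisfies
$$\sum_{k=0}^K\int_{\{t\ge0:\ |t-t_k|\le\varepsilon\}}\Psi(t,t_k)\,dt\le C\varepsilon.\tag{13}$$
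Indeed, the average of the left side over $u$ is at most $2\varepsilon^{-1}\int_0^\varepsilon Cs\,ds$.

**Step 3: comparison with SMD.** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(x)=\operatorname{sign}(x)(1\wedge(|x|/\eta))$. Then $\Phi$ is $1$-Lipschitz, $\Phi'$ is $\eta^{-1}$-Lipschitz, and $x\Phi'(x)\le2\Phi(x)$. Put
$$\Delta^k=\omega_1^k-\bar\omega_1(t_k),\qquad\mathcal E_k=\mathbb E\sum_j\Phi(\Delta_j^k),\qquad d_k=\mathbb ED_\Sigma(\theta_1^k,\bar\theta_1(t_k)).$$
We have $\mathcal E_0\le C\varepsilon$ and $\Delta^{k+1}=\Delta^k+\varepsilon Y_k-R_k$, where
$$Y_k=F(\theta_1^k,\hat\rho^k,z^{k+1})-P'(\theta_1^k)-\dot{\bar\omega}_1(t_k),\qquad R_k=\int_{t_k}^{t_{k+1}}\big(\dot{\bar\omega}_1(t)-\dot{\bar\omega}_1(t_k)\big)dt.$$
Here $\mathbb E|Y_k|^2\le C$, and (13) gives $\sum_{k\le K}\mathbb E|R_k|_1\le C\varepsilon$.

Given the paths $\bar\omega_i$ and the first $k$ samples, $Y_k$ has mean $\Delta v-\Delta G+C_0\Delta^k$. The differences are now between SMD at step $k$ and the solution at time $t_k$. By exchangeability and the sampling bound (14) below,
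$$\mathbb E|\Delta v|_1\le\tfrac M2d_k+Cn^{-1/2}.$$
In each coordinate,
$$\Phi'(\Delta_j^k)\,\Delta G_j\ge M\,D(\theta^k_{1,j},\bar\theta_{1,j}(t_k))-\beta(\eta).$$
This follows from (11) when $|\Delta_j^k|>\eta$, and from the definition of $\beta$ otherwise. Taylor's inequality now gives
$$\mathcal E_{k+1}+\tfrac M2\varepsilon d_k\le(1+2C_0\varepsilon)\mathcal E_k+C\varepsilon\Big(n^{-1/2}+\beta(\eta)+\frac\varepsilon\eta\Big)+\mathbb E|R_k|_1.$$
By the discrete Gronwall inequality and summation,
$$\varepsilon\sum_{k\le K}d_k\le C\Big(n^{-1/2}+\beta(\eta)+\frac\varepsilon\eta\Big).$$
Finally, $\mathbb E\bar D(t)\le d_k+\Psi(t,t_k)$ for $t\in[k\varepsilon,(k+1)\varepsilon)$, so (13) completes the proof. ∎

*Proof of Theorem 3.* **Upper bound in (a).** For scalars $\theta>\theta'$, put $x=\theta-\theta'$ and $R=\max(|\theta|,|\theta'|)\ge x/2$. The corresponding increments satisfy
$$\Delta\omega\ge cxR^{q-2},\qquad\Delta P'\ge0,\qquad\Delta P'\ge\kappa(p-1)xR^{p-2}\ \text{ if }R\le1.$$
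Choose $R_0\in(0,1]$ with $\kappa(p-1)R_0^{p-2}\ge M$, and then $C_0$ with $C_0cR_0^{q-2}\ge M$. This gives (11).

If $R\ge R_0$, then $\Delta\omega\,\Delta G\ge cx^2$. If $R\le R_0$, then $\Delta\omega\,\Delta G\ge cx^2R^{p+q-4}$. Use $R\le1$ when $p+q\le4$, and $R\ge x/2$ otherwise. In all cases $\Delta\omega\,\Delta G\ge c(1\wedge x)^\nu$. Thus
$$\beta(\eta)\le\sup_{y\ge0}\big(My-cy^\nu/\eta\big)\le C\eta^{1/(\nu-1)}.$$
Lemma 1 with $\eta=\varepsilon^{(\nu-1)/\nu}$ proves the bound.

**Lower bound in (a).** Let $d=1$. If $\nu=2$, take $\sigma=0$ and $\rho_0=\frac12(\delta_{-a}+\delta_a)$, with $a$ so large that no particle enters $[-1,1]$ by time $T$. For $f(\theta)=1\wedge\max(\theta,0)$, the error is a centered binomial proportion. Its mean absolute value has order $n^{-1/2}$.

If $\nu=p+q-2>2$, take $\rho_0=\delta_0$ and use only samples 3 and 4 of Section 4, with equal probabilities. Then $\rho_t=\delta_0$. All particles coincide and follow
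$$\omega^{k+1}=\omega^k+\varepsilon\big(\xi_{k+1}g'(\theta^k)-P'(\theta^k)\big),$$
with independent uniform signs $\xi_k$. Put $\theta_\varepsilon=(\varepsilon/(4\kappa))^{1/\nu}$ and $l=\theta_\varepsilon^{q-1}$. Since $q-1<\nu<2(q-1)$, we have $\varepsilon=o(l)$ and $l^2=o(\varepsilon)$.

Let $Z(\omega)=l^2Z_0(\omega/l)$, where $Z_0$ is smooth, equals $x^2$ on $[-2,2]$, and is constant outside $[-3,3]$. For small $\varepsilon$ and $|\omega^k|\le l$, the conditional mean increment of $Z$ is at least
$$\varepsilon^2-2\varepsilon\kappa\theta_\varepsilon^\nu=\varepsilon^2/2.$$
Elsewhere it is at least $-C\varepsilon^2$, because $|Z''|\le C$ and $|Z'(\omega)P'(Q(\omega))|\le C\varepsilon$. Summing over $k<K$ gives
$$Cl^2\ge\varepsilon^2\sum_{k<K}\Big(\tfrac12-C\,\mathbb P(|\theta^k|>\theta_\varepsilon)\Big).$$
Since $l^2=o(K\varepsilon^2)$, the average of these probabilities is bounded below. With $f(\theta)=1\wedge|\theta|$, the time-integrated error is therefore at least $c\varepsilon^{1/\nu}$.

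**Part (b).** Choose $\delta>0$ so that $\sup_\omega(Q(\omega+\delta)-Q(\omega))\le\kappa/M$. Set
$$Q_\delta(\omega)=\frac1\delta\int_\omega^{\omega+\delta}Q(u)\,du,\qquad P'(\theta)=M\big(\theta-Q_\delta(\varphi'(\theta))\big).$$
Then $|P'|\le\kappa$, and $MQ_\delta$ is $(\kappa/\delta)$-Lipschitz. With $C_0=\kappa/\delta$, the function $G-MQ$ is nondecreasing. So (11) holds and Lemma 1 applies. ∎

## 6 Proof of the Main Result

**Part (a).** Place the whole sequence of systems on one probability space. By (3) and the law of large numbers, every subsequence has a further subsequence along which, almost surely,
$$\frac1n\sum_iN_i\to0\qquad\text{and}\qquad\frac1n\sum_i\delta_{\omega_i^0}\to\pi_0\ \text{ weakly}.$$
Fix such an outcome, and choose the index $i$ uniformly at random.

The paths $\tilde\omega_i$ are $B$-Lipschitz and have tight initial laws. By Arzelà–Ascoli, their laws are tight. Consider any subsequence along which they converge in law, say to $\bar\omega$. By Skorokhod's representation theorem, we may assume that the paths converge uniformly, almost surely. The mean of $N_i$ tends to zero, so $\omega_i\to\bar\omega$ uniformly, in probability.

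Since $Q$ is uniformly continuous on compact sets, $\theta_i\to Q(\bar\omega)$ in the same sense. With $\rho_t$ the law of $Q(\bar\omega(t))$, this gives $\sup_tW(\bar\rho_n(t),\rho_t)\to0$. The drift is bounded and jointly continuous, so we can pass to the limit in (2) and obtain (5).

Thus $\mathfrak S$ is nonempty, and for the fixed outcome the distance from $\bar\rho_n$ to $\mathfrak S$ tends to zero. The subsequence criterion gives convergence in probability.

**A coupling inequality.** Fix a solution and use the coupling of Section 3.2, with $\mathcal F_0$ generated by the paths $\bar\omega_i$. By independence and Assumption 1,
$$S(t):=\Big\|\frac1n\sum_i\sigma(\cdot,\bar\theta_i(t))-h(\cdot;\rho_t)\Big\|_\mu\quad\text{satisfies}\quad\mathbb ES(t)^2\le\frac{A^2}n.\tag{14}$$
Also $\|h(\cdot;\bar\rho_n(t))-h(\cdot;\rho_t)\|_\mu\le A\bar D(t)+S(t)$.

Put $e_i(t)=|\omega_i(t)-\bar\omega_i(t)|$. Subtracting (5) from (2) gives
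$$e_i(t)\le U_i+L\int_0^t\big(D_i(s)+A\bar D(s)\big)ds,\qquad U_i=N_i+L\int_0^TS(s)\,ds.\tag{15}$$
By (3) and (14), $\mathbb EU_i\le\gamma$.

**Part (b).** Each $\bar\omega_i$ stays within distance $BT$ of $\operatorname{supp}\pi_0$, so $D_i\le m(e_i)$. Let $u(t)=\mathbb E\sup_{s\le t}e_1(s)$. Exchangeability, Jensen's inequality and (15) give
$$u(t)\le y(t):=\gamma+L(1+A)\int_0^tm(u(s))\,ds.$$
Then $y'\le L(1+A)m(y)$ almost everywhere, so $\int_\gamma^{y(T)}dr/m(r)\le L(1+A)T$. Hence $u(T)\le\Gamma$. The number $\Gamma$ is finite because $m$ grows at most linearly. It tends to zero with $\gamma$ by the Osgood condition.

A second use of Jensen's inequality gives $\mathbb E\sup_tD_1(t)\le m(\Gamma)$, and the test-function bound follows. That bound holds for every solution, while the law of SMD does not depend on the solution chosen. Hence $\mathfrak S$ is a singleton.

**Part (c).** Use the solution in the hypothesis, and write
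$$\Lambda_i(t)=\Lambda(\bar\omega_i(t)),\qquad I_i=\int_0^T\Lambda_i(t)\,dt,\qquad Y(t)=\int_0^t\bar D(s)\,ds.$$
For almost every $t$ we have $D_i\le\Lambda_ie_i$. Applying Gronwall's inequality to (15), one particle at a time, gives
$$e_i(t)\le e^{LI_i}\big(U_i+LA\,Y(t)\big).$$
Multiply by $\Lambda_i(t)$ and average over $i$:
$$Y'(t)\le\frac1n\sum_i\Lambda_i(t)e^{LI_i}U_i+LA\Big(\frac1n\sum_i\Lambda_i(t)e^{LI_i}\Big)Y(t).$$
With $Z_n=\frac1n\sum_iI_ie^{LI_i}$, Gronwall's inequality now yields
$$Y(T)\le e^{LAZ_n}\,\frac1n\sum_iI_ie^{LI_i}U_i.$$
Let $z_*=1+\mathbb E[Ie^{LI}]$. The event $\{Z_n\le z_*\}$ belongs to $\mathcal F_0$, and its probability tends to one. Conditioning on $\mathcal F_0$ and using (3) and (14), we obtain
$$\mathbb E\big[Y(T)\mathbf 1_{\{Z_n\le z_*\}}\big]\le z_*e^{LAz_*}\gamma.$$
Thus $Y(T)=O_{\mathbb P}(\gamma)$. Adding the sampling error proves the stated rate.

For uniqueness, couple any other solution to $\bar\omega$ through a common initial point. Let $e(t)$ be the distance between the two paths, and let $\delta(t)$ be the expected $D$-distance between their images under $Q$. The first Gronwall step above gives $e(t)\le LAe^{LI}\int_0^t\delta(s)\,ds$. Therefore, for almost every $t$,
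$$\delta(t)\le LA\,\mathbb E\big[\Lambda(\bar\omega(t))e^{LI}\big]\int_0^t\delta(s)\,ds.$$
The coefficient is integrable on $[0,T]$, so $\delta\equiv0$. ∎

## 7 Conclusion

On finite time horizons, the mean-field limit of SMD requires neither smoothness nor strong convexity of the potential. For tame separable potentials and compactly supported initializations, it holds for all models exactly when the integral in (6) always diverges. The potentials $\|\theta\|_q^q$ with $q>2$ fail this test, and their predictions can remain random at infinite width. They still have a deterministic limit when the weights cross zero transversally, or when an arbitrarily small truncated $\ell_p$ penalty is added.

We have not obtained an exact criterion for nonseparable potentials. Our counterexample also uses a loss that is flat near zero, and whether the same failure occurs for the squared loss with Gaussian initialization is left open.
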